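# Multiple Recursions for Minimal Residual Algorithms in Finite Precision

Claude

*Autonomous unpublished manuscript*

**Abstract**

In exact arithmetic, short multiple recursions produce minimal residual iterates for low rank modifications $A$ of a shifted unitary or shifted Hermitian matrix $A_0$. Implementations of this idea can be unstable. We give recursions for these matrices with proved finite precision behavior.

First we show that Gragg's double recursion, the Lanczos recursion and their block forms are backward stable if local orthogonality is kept to accuracy $\varepsilon$. Their coefficients are exact for a perturbation of a direct sum of copies of the given matrix. The perturbation preserves the structure and has size $\varepsilon$ times a polynomial in the step count and block size.

We then derive two solvers, assuming that $A$ and $A_0$ are numerically nonsingular and that computations on small arrays are exact. Their residuals are bounded, up to a modest factor and a term proportional to $\varepsilon$, by exact GMRES residuals for a perturbation of $A$ augmented by a normal block. For a modification of rank $r$, the first solver uses $r+1$ matrix products per step and no spectral information. The second uses one product per step. It needs an enclosure of the spectrum of $A_0$ and a small convex problem at each step, and its perturbation is of order $\varepsilon^{1/4}$.

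## 1 Introduction

### 1.1 Motivation

For a nonsingular $N\times N$ system $Ax=b$ with $x_0=0$, the conjugate gradient method with inner product matrix $A^*A$, that is, GMRES, has residual norms

$$\mathrm{res}_j(A,b)=\min\{\|f(A)b\|:\ \deg f\le j,\ f(0)=1\}.$$

By the theorem of Faber and Manteuffel [9], a single short recursion of classical form is available essentially only for shifted and scaled Hermitian matrices. Jagels and Reichel [12] added the shifted unitary matrices, using a double recursion of Gragg [10]. Barth and Manteuffel [1, 2] placed both cases in one theory and found that it also admits modifications of low rank. Thus, in exact arithmetic, one matrix product per step and $O(s)$ stored vectors suffice for

$$A=A_0+YG^*,\qquad A_0=\rho H+\xi I,\qquad b=Y\beta. \tag{1}$$

Here $H$ is unitary or Hermitian, $Y$ and $G$ are $N\times s$, and $Y^*Y=I$. A QR factorization brings any modification of rank $r$ to this form with $s=r+1$.

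The practical value of this theory depends on rounding errors. Beckermann and Reichel [4] gave such an algorithm for nearly Hermitian matrices, and Embree et al. [8] showed that it is unstable. The remedy in [8] solves $r+1$ Hermitian systems and gives up the minimal residual property. Beckermann, Mertens and Vandebril [3] reorganized the recursions to avoid some of their numerical difficulties. We know of no finite precision convergence theorem for these multiple recursion algorithms, even for shifted unitary $A$.

More is known for the Lanczos recursion. Greenbaum [11] proved that its computed coefficients are exact for a larger matrix whose eigenvalues cluster around those of $H$. Her bound for the cluster radius involves a fractional power of the roundoff. Paige [16] obtained a perturbation linear in the roundoff, but for $H$ augmented by the computed tridiagonal matrix, whose eigenvalues need not be near those of $H$. Šimonová and Tichý [20] have studied the extension of Greenbaum's theory to blocks.

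Section 2 describes a double recursion that covers both kinds of $H$. Section 3 shows that a computed run which keeps certain local orthogonality relations is exact for a matrix near $H\oplus\cdots\oplus H$, with a perturbation linear in the roundoff. The proof extends a commutation relation of Paige [14], and applies his augmentation [15, 16] repeatedly until the computed matrix disappears from it.

Section 4 derives a solver with $s$ products per step. With only one product per step, one of the local relations is not maintained automatically. Section 5 restores it by appending a few coordinates to each vector and adjusting their weights. The use of moments there is related to the work of Knizhnerman [13] and of Chen and Trogdon [7]. Section 6 summarizes the results and their limits.

### 1.2 Notation

We scale so that $\|H\|,\|G\|,|\rho|,|\xi|\le1$ and $\|b\|=1$, and we assume $N\ge 2s$.

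| Symbol | Meaning |
|---|---|
| $k$, $n$ | Number of steps, and $n=s(k+1)$. |
| $\Sigma(A)$ | Spectrum of $A$. |
| $\mathcal P_j^o$ | Polynomials of degree at most $j$ with $f(0)=1$. |
| $\Pi(\mathcal X)$ | Orthogonal projector onto $\mathcal X$. |
| $O_*(\alpha)$ | A quantity of norm at most $cn^c\alpha$, with $c$ an absolute constant. |
| $\alpha\ll\alpha'$ | $cn^c\alpha\le\alpha'$ for a sufficiently large absolute constant $c$. |

Products with $H$, inner products and linear combinations of $N$-vectors have normwise error at most $\varepsilon$ relative to their operands. Householder QR factorizations and triangular substitutions involving $N$-vectors have normwise backward error at most $\varepsilon$. Our bounds depend on $N$ only through $\varepsilon$.

Computations on arrays whose size does not depend on $N$ are treated as exact. Theorem 3.1 does not need this assumption.

## 2 A double recursion for unitary and Hermitian matrices

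### 2.1 The recursion

The state consists of two $N\times s$ matrices $P_j,Q_j$. We start from $P_0=Y$, with $Q_0=Y$ in the unitary case and $Q_0=0$ in the Hermitian case.

Fix $t$ with $1\le t\le s$. At step $j=0,\dots,k-1$, choose a unitary $s\times s$ matrix $[a_j,a_j']$, where $a_j$ has $t$ columns. The step produces a new $N\times t$ block $Z_{j+1}$, and

$$V_j=P_ja_j,\qquad P_{j+1}=[P_ja_j',\ Z_{j+1}]. \tag{2}$$

In the unitary case,

$$[HV_j,\ Q_{j+1}]=[Q_j,\ Z_{j+1}]\,\Theta_j, \tag{3U}$$

where $\Theta_j$ is unitary with first $t$ columns $\binom{\gamma_j}{\sigma_j}$. In the Hermitian case,

$$HV_j=Q_ja_j+P_jh_j+Z_{j+1}\sigma_j,\qquad Q_{j+1}=[Q_ja_j'+V_jh_j^*a_j',\ V_j\sigma_j^*], \tag{3H}$$

where $a_j^*h_j$ is Hermitian. We write (3) for whichever applies.

Let $(L_j,L_j')$ be $(Q_j,P_j)$ in the unitary case and $(P_j,Q_j)$ in the Hermitian case. The local orthogonality relations are

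$$Z_{j+1}^*Z_{j+1}=I,\qquad L_j^*Z_{j+1}=0, \tag{4}$$

$$(L_j'a_j')^*Z_{j+1}=0. \tag{5}$$

The step is computed so as to enforce (4). Relation (5) is empty if $t=s$.

For $s=t=1$ these are the recursions of Gragg and Lanczos. For $t=s$ they are the block forms; see [17] for the unitary case. For $t=1$ the Hermitian recursion resembles Ruhe's band Lanczos method [18], with a free choice of the direction to be advanced.

### 2.2 Runs with errors

**DEFINITION 2.1.** *An $\alpha$-run for $(H,Y)$ is a collection of matrices that satisfy the initial conditions and (2)–(5) with errors of norm at most $\alpha$. The matrices $[a_j,a_j']$ and $\Theta_j$ are exactly unitary, $a_j^*h_j$ is exactly Hermitian, and $\|h_j\|,\|\sigma_j\|\le3$. Its basis is $\Phi=[Y,Z_1,\dots,Z_k]$.*

The coefficients of a run define a model in $\mathbb C^{s+kt}$. Let $E_0,E_1,\dots,E_k$ be the block columns of the identity, of widths $s,t,\dots,t$. Replace $Y,Z_j,H$ by $E_0,E_j,T$ in the initial conditions and in (2), (3). This defines matrices $p_j,q_j,v_j$ and $Tv_j$. Put

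$$\mathcal S_j=\operatorname{Range}[E_0,\dots,E_j],\qquad \mathcal D_j=\operatorname{Range}[v_0,\dots,v_{j-1}],\qquad \mathcal D=\mathcal D_k .$$

Until the end of Section 3, the sign $\approx$ means equality up to $O_*(\alpha)$, and $\alpha\ll1$.

**LEMMA 2.1.** *(a) The columns of $[v_0,\dots,v_{j-1},p_j]$ are an orthonormal basis of $\mathcal S_j$. So $T$ is a linear map on $\mathcal D$, with $T\mathcal D_j\subset\mathcal S_j$ and $T=O_*(1)$. In the unitary case, $[Tv_0,\dots,Tv_{j-1},q_j]$ is also an orthonormal basis of $\mathcal S_j$. In the Hermitian case, $T$ is symmetric on $\mathcal D$, the columns of $q_j$ lie in $\mathcal D_j$, and $d^*q_j=(Td)^*p_j$ for $d\in\mathcal D_j$.*

*(b) For an $\alpha$-run,*

$$P_j\approx\Phi p_j,\qquad Q_j\approx\Phi q_j,\qquad V_j\approx\Phi v_j,\qquad H\Phi\approx\Phi T\ \text{ on }\mathcal D. \tag{6}$$

*For (6), the relations (4), (5) may be replaced by $\|Z_j\|\le2$.*

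*(c) For an $\alpha$-run, $P_j^*P_j\approx I$. Also $Q_j^*Q_j\approx I$ in the unitary case, and $Q_j^*P_j\approx0$ in the Hermitian case.*

*Proof.* (a) The statements about bases follow by induction, since $[a_j,a_j']$ and $\Theta_j$ are unitary. In the Hermitian case, for $d\in\mathcal D_j$,

$$d^*Tv_j=d^*q_ja_j=(Td)^*v_j,$$

and $v_j^*Tv_j=a_j^*h_j$. So symmetry passes to $\mathcal D_{j+1}$. The identity for $q_{j+1}$ follows from $(Td)^*p_{j+1}=[d^*q_ja_j',0]$ and $(Tv_j)^*p_{j+1}=[h_j^*a_j',\sigma_j^*]$. Finally, $\|q_j\|\le6j$ in this case, which bounds $T$.

(b) At each step, the differences $P_j-\Phi p_j$ and $Q_j-\Phi q_j$ are multiplied by contractions and receive a new error. In (3H) the second also receives a bounded multiple of the first. Both are therefore $O_*(\alpha)$, and the rest of (6) follows from (2), (3).

(c) Use (2) and (3) to express each product at step $j+1$ through the same product at step $j$. The old defect is multiplied on both sides by contractions. The remaining terms are $O_*(\alpha)$ by (4), (5) and, for $Q_j^*P_j$, by $P_j^*P_j\approx I$. So the defects accumulate additively. ∎

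**LEMMA 2.2.** *Suppose that after $j$ steps (6) holds and $\Phi=[Y,Z_1,\dots,Z_j]$ satisfies $\Phi^*\Phi\approx I$. In the unitary and Hermitian cases respectively, let*

$$X=HV_j-Q_j\gamma_j,\quad \gamma_j\approx Q_j^*HV_j,\qquad\text{or}\qquad X=HV_j-Q_ja_j-P_jh_j,\quad h_j\approx P_j^*HV_j. \tag{7}$$

*Then $\Phi^*X\approx0$.*

*Proof.* Let $d\in\mathcal D_j$ be a unit vector. In the unitary case, $(\Phi q_j)^*X\approx0$ and

$$(\Phi Td)^*X\approx d^*v_j-(Td)^*q_j\gamma_j=0.$$

In the Hermitian case, $(\Phi p_j)^*X\approx0$ and

$$(\Phi d)^*X\approx(Td)^*v_j-d^*q_ja_j=0.$$

Now apply Lemma 2.1(a). ∎

In particular, in exact arithmetic $\Phi$ has orthonormal columns and (5) is automatic, as long as the $\sigma_j$ are nonsingular.

## 3 Backward stability

### 3.1 A commutation relation

In an $\alpha$-run, the Gram matrix $\Gamma=\Phi^*\Phi$ may be far from the identity. Define $\Omega$ by

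$$\Omega E_0=0,\qquad \Omega E_{j+1}=\Pi(\mathcal D_{j+1})\,\Gamma E_{j+1}.$$

We have $\mathcal S_j=\mathcal D_{j+1}\oplus\operatorname{Range}(p_ja_j')$, and $(P_ja_j')^*Z_{j+1}\approx0$ in both cases. So $\Omega E_{j+1}\approx\Pi(\mathcal S_j)\Gamma E_{j+1}$, and

$$\Gamma\approx I+\Omega+\Omega^*,\qquad \Omega\mathcal S_j\subset\mathcal D_j,\qquad \Omega^{k+1}=0. \tag{8}$$

The last two statements are exact.

**LEMMA 3.1.** *For an $\alpha$-run, $T\Omega\approx\Omega T$ on $\mathcal D$.*

*Proof.* Call a map $C$ on $\mathcal D$ nearly triangular if, for all $j$, the columns of $Cv_j$ are within $O_*(\alpha)$ of $\mathcal D_j$. Suppose such a map has $\Pi(\mathcal D)C$ Hermitian or skew-Hermitian up to $O_*(\alpha)$. Comparing entries in the basis $v_0,\dots,v_{k-1}$ then gives $C\approx0$.

*Unitary case.* The columns of $\Omega E_{i+1}$ lie in $\mathcal S_i$, and $q_i^*\Omega E_{i+1}\approx Q_i^*Z_{i+1}\approx0$. They are therefore within $O_*(\alpha)$ of $T\mathcal D_i$. Since $Tv_j$ lies in $\mathcal S_{j+1}$, it follows that $\Omega Tv_j$ is within $O_*(\alpha)$ of $T\mathcal D_j$. Hence $\Omega T\approx TT^*\Omega T$, and

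$$C=T^*\Omega T-\Omega|_{\mathcal D}$$

is nearly triangular. By (8) and $T^*T=I$,

$$C+C^*\approx T^*\Gamma T-\Pi(\mathcal D)\Gamma|_{\mathcal D}.$$

The right side is $\approx0$, because $\Phi T\approx H\Phi$ and $H$ is unitary. Thus $C\approx0$, and multiplication by $T$ proves the claim.

*Hermitian case.* Let $C=T\Omega-\Omega T$. We have $v_j^*\Omega E_{j+1}\approx V_j^*Z_{j+1}\approx0$. With (8), this shows that $\Omega Tv_j$ is within $O_*(\alpha)$ of $\mathcal D_j$.

Next, $T\Omega v_j$ lies in $\mathcal S_j$. Both $q_j$ and $\Omega q_j$ lie in $\mathcal D_j$, so they are orthogonal to $v_j$. Therefore

$$p_j^*T\Omega v_j=q_j^*\Omega v_j\approx q_j^*\Gamma v_j\approx Q_j^*P_ja_j\approx0 .$$

So $C$ is nearly triangular.

For unit vectors $d,d'\in\mathcal D$, (6) and $H=H^*$ give $\langle\Gamma Td,d'\rangle\approx\langle\Gamma d,Td'\rangle$. By (8) and the symmetry of $T$,

$$\langle\Omega Td,d'\rangle+\langle d,T\Omega d'\rangle\approx\langle T\Omega d,d'\rangle+\langle d,\Omega Td'\rangle .$$

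This says that $\langle d,Cd'\rangle\approx\langle Cd,d'\rangle$. Hence $C\approx0$. ∎

### 3.2 The enlarged matrix

Let $\mathbf H=H\oplus\cdots\oplus H$, with $k+1$ summands. Let $\mathbf Y$ be $Y$ stacked above $k$ zero blocks, and let $J=[I,\dots,I]$.

**THEOREM 3.1.** *Consider an $\alpha$-run of $k$ steps with $\alpha\ll1$. There are a matrix $\tilde H$, unitary or Hermitian as $H$ is, and a matrix $W$ with orthonormal columns, such that*

$$\tilde H-\mathbf H=O_*(\alpha),\qquad \operatorname{Rank}(\tilde H-\mathbf H)\le2n,$$

$$WE_0=\mathbf Y,\qquad \tilde HW=WT\ \text{ on }\mathcal D,\qquad \Phi=JW+O_*(\alpha).$$

*Thus the coefficients belong to an exact run for $(\tilde H,\mathbf Y)$ with orthonormal basis $W$. Every eigenvalue of $\tilde H$ is within $O_*(\alpha)$ of $\Sigma(H)$.*

*Proof.* By (8) and $\Gamma\ge0$, the Hermitian part of $I+\Omega$ is at least $\frac13I$. So $R=(I+\Omega)^{-1}$ has norm at most 3. Put $K=I-R=\Omega R$. Then

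$$I-K^*K=R^*(I+\Omega+\Omega^*)R\approx R^*\Gamma R\ge0 .$$

Hence $\|K\|\le1+O_*(\alpha)$, and $\|K^i\|\le2$ for $i\le k$. Also $K^{k+1}=0$ and $KE_0=0$. Define

$$W_0=\begin{bmatrix}\Phi R\\ \Phi RK\\ \vdots\\ \Phi RK^k\end{bmatrix}.$$

Then $W_0E_0=\mathbf Y$ and $JW_0=\Phi$. The Gram matrix telescopes:

$$W_0^*W_0\approx\sum_{i=0}^k(K^*)^i(I-K^*K)K^i=I .$$

The space $\mathcal D$ is invariant under $\Omega$, $R$ and $K$. On $\mathcal D$, Lemma 3.1 gives

$$TR-RT=R(\Omega T-T\Omega)R\approx0,$$

and hence $TK^i\approx K^iT$. With (6) we obtain $\mathbf HW_0\approx W_0T$ on $\mathcal D$.

Let $W$ be the Gram–Schmidt orthonormalization of $W_0$. Then $W\approx W_0$ and $WE_0=\mathbf Y$. Write $W_{\mathcal D}$ for the restriction of $W$ to $\mathcal D$, and put $W_1=\mathbf HW_{\mathcal D}$ and $W_2=WT$. Then $W_1\approx W_2$.

In the unitary case, $W_1$ and $W_2$ are isometries. The matrix

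$$W_2W_1^*+(I-W_2W_2^*)(I-W_1W_1^*)$$

is $\approx I$. Its unitary polar factor $U$ satisfies $U\approx I$ and $UW_1=W_2$, and $U$ is the identity on the orthogonal complement of $\operatorname{Range}[W_1,W_2]$. Take $\tilde H=U\mathbf H$.

In the Hermitian case, put $B=W_2-W_1$. Then $W_{\mathcal D}^*B$ is Hermitian, and we take

$$\tilde H=\mathbf H+BW_{\mathcal D}^*+W_{\mathcal D}B^*-W_{\mathcal D}(W_{\mathcal D}^*B)W_{\mathcal D}^* .$$

In both cases $\tilde HW_{\mathcal D}=WT$. The statement on eigenvalues follows because $\mathbf H$ is normal. ∎

**LEMMA 3.2.** *Let $t=s$, $a_j=I$ and $\varepsilon\ll1$. Let $X'$ be $HV_j$ in the unitary case and $HV_j-Q_j$ in the Hermitian case. Take $Z_{j+1}$ to be the last $s$ columns of the orthonormal factor in a Householder QR factorization of $[L_j,X']$. The recursion then yields an $O_*(\varepsilon)$-run, even if some $\sigma_j$ are singular.*

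*Proof.* The factorization gives (4) up to $O_*(\varepsilon)$, independently of earlier defects. It also places $X'$ within $O_*(\varepsilon)$ of $\operatorname{Range}[L_j,Z_{j+1}]$. Compute the coefficients as $[L_j,Z_{j+1}]^*X'$.

In the unitary case, replace them by their polar factor and complete it to a unitary $\Theta_j$. The defect $Q_j^*Q_j-I$ grows additively, as in Lemma 2.1(c), so this replacement is a change of $O_*(\varepsilon)$.

In the Hermitian case, replace $h_j$ by its Hermitian part. Up to rounding, $P_j^*Q_j=Z_j^*P_{j-1}\sigma_{j-1}^*$, so this change is also $O_*(\varepsilon)$. Theorem 3.1 for the preceding steps gives $\|\sigma_{j-1}\|\le\|\tilde H\|\le1+O_*(\varepsilon)$. Hence $\|X'\|\le2.5$ and $\|h_j\|,\|\sigma_j\|\le3$. ∎

**REMARK 3.1.** For $t<s$, relation (5) cannot be dropped from Theorem 3.1. In $\mathbb C^3$ take $H=e_1e_2^*+e_2e_1^*$ and $Y=[e_1,e_3]$. Advancing $e_1$ gives $Z_1=e_2$. Advance $e_3$ next, with $He_3=0$ computed as $\varepsilon e_1$. Then $Z_2=e_1$ satisfies (4) but not (5). If $Z_2$ is now advanced, both $Tv_0$ and $Tv_2$ have coefficient 1 on $E_1$. So $\|T\|\ge\sqrt2$, while $\|H\|=1$.

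## 4 Minimal residual algorithms

### 4.1 Updating the iterates

Let $g_j$ be the computed value of $G^*V_j$. Define $\hat A$ on $\mathcal D$ by

$$\hat Av_j=\rho Tv_j+\xi v_j+E_0g_j .$$

We use two choices of direction:

- If $t=s$, take $a_j=I$.
- If $t=1$, take $a_0=\beta$. For $j\ge1$, take a unit vector $a_j$ of which $p_j^*\hat Av_{j-1}$ is a multiple.

In both cases $E_0\beta\in\mathcal D_1$ and $\hat A\mathcal D_j\subset\mathcal D_{j+1}$ for $j<k$. So $\mathcal D_j$ contains the $j$th Krylov space of $\hat A$ and $E_0\beta$.

Let $y_j$ minimize $\|E_0\beta-\hat Ay\|$ over $\mathcal D_j$, and let $\mu_j$ be the minimum. The desired iterate is $\Phi y_j$. In exact arithmetic, with $t=1$ and all $\sigma_j\ne0$, this is the GMRES iterate.

To compute it without storing $\Phi$, form the small QR factorization

$$\hat A[v_0,\dots,v_{k-1}]=[u_0,\dots,u_{k-1}]\hat R$$

one block column at a time. Put $\Xi_j=[p_j,q_j,E_0]$. From (2) and (3) we read off matrices $B_j$ and $c_j$ with

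$$\Pi(\mathcal S_j)\Xi_{j+1}=\Xi_jB_j,\qquad \Pi(\mathcal S_j)\hat Av_j=\Xi_jc_j .$$

Here $c_j=O_*(1)$. The three diagonal blocks of $B_j$ are contractions. Its only other nonzero block occurs in the Hermitian case, in position $(1,2)$, and has norm at most 6. So all products $B_iB_{i+1}\cdots B_j$ are $O_*(1)$.

Starting from $C_0=0$ and $x_0=0$, compute direction vectors $F_j$ and iterates by

$$\begin{aligned}
F_j\hat R_{jj}&=V_j-C_jc_j,\\
C_{j+1}&=C_jB_j+F_j(u_j^*\Xi_{j+1}),\\
x_{j+1}&=x_j+F_j(u_j^*E_0\beta).
\end{aligned}\tag{9}$$

The whole algorithm stores $O(s)$ vectors of length $N$. Each step takes $t$ products with $H$ and $O(s^2)$ vector operations. The next lemma follows the analysis of MINRES in [21].

**LEMMA 4.1.** *Suppose (6) holds with errors $O_*(\varepsilon)$ and $\Phi=O_*(1)$. Suppose also that $\|y\|\le\hat\kappa\|\hat Ay\|$ on $\mathcal D$, where $\hat\kappa\ge1$ and $\hat\kappa\varepsilon\ll1$. Then the computed iterates satisfy*

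$$\|b-Ax_j\|\le\|\Phi\|\,\mu_j+O_*(\hat\kappa^2\varepsilon),\qquad j\le k.$$

*Proof.* Let $f=1+\max_i\|F_i\|$. For $i<j$, the block $u_i$ lies in $\mathcal S_j$. Hence $u_i^*\Xi_{j+1}=u_i^*\Xi_jB_j$ and $\hat R_{ij}=u_i^*\Xi_jc_j$. The bound on products of the $B_j$ gives

$$C_j=\sum_{i<j}F_iu_i^*\Xi_j+O_*(\varepsilon f).$$

The first line of (9) then yields

$$[F_0,\dots,F_{k-1}]\hat R=\Phi[v_0,\dots,v_{k-1}]+O_*(\varepsilon f).$$

Since $\|\hat R^{-1}\|\le\hat\kappa$, it follows that $f=O_*(\hat\kappa)$. Apply the last identity to the coordinates of $y_j$, which have norm at most $\hat\kappa$. This gives $x_j=\Phi y_j+O_*(\hat\kappa^2\varepsilon)$.

Finally, $b=\Phi E_0\beta$ and $A\Phi=\Phi\hat A+O_*(\varepsilon)$ on $\mathcal D$. So $b-Ax_j=\Phi(E_0\beta-\hat Ay_j)+O_*(\hat\kappa^2\varepsilon)$. ∎

### 4.2 The algorithm with $s$ products per step

**THEOREM 4.1.** *Let $\kappa=\max\{1,\|A^{-1}\|,\|A_0^{-1}\|\}$ and $\kappa\varepsilon\ll1$. Perform $k$ steps of the recursion of Lemma 3.2 together with (9). There is a matrix*

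$$\tilde A=A\oplus A_0\oplus\cdots\oplus A_0+O_*(\varep)$$

*such that, for all $j\le k$,*

$$\|b-Ax_j\|\le2(k+1)\,\mathrm{res}_j(\tilde A,\ b\oplus0)+O_*(\kappa^2\varepsilon).$$

*If $G=0$, there is $\nu=O_*(\varepsilon)$ such that*

$$\|b-Ax_j\|\le\sqrt{2(k+1)}\ \min_{f\in\mathcal P_j^o}\ \max_z|f(\rho z+\xi)|+O_*(\kappa^2\varepsilon).$$

*Here $z$ ranges over the points of the unit circle, or of the real line, within $\nu$ of $\Sigma(H)$.*

*Proof.* Take $W$ and $\tilde H$ from Theorem 3.1, and put $A_1=\rho\mathbf H+\xi I+\mathbf YG^*J$. Since $\Phi=JW+O_*(\varepsilon)$, we have $A_1W=W\hat A+O_*(\varepsilon)$ on $\mathcal D$. So some $A_2=A_1+O_*(\varepsilon)$ satisfies $A_2W=W\hat A$ exactly on $\mathcal D$. As $W$ is an isometry and $WE_0\beta=b\oplus0$,

$$\mu_j\le\mathrm{res}_j(A_2,\ b\oplus0).$$

Define $S(w_0,\dots,w_k)=(w_0+\cdots+w_k,\ w_1,\dots,w_k)$. This map fixes $b\oplus0$ and satisfies $\|S^{\pm1}\|\le1+\sqrt k$. Moreover,

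$$SA_1S^{-1}=A\oplus A_0\oplus\cdots\oplus A_0 .$$

Put $\tilde A=SA_2S^{-1}$. Then $A_2^{-1}=O_*(\kappa)$ and $\mu_j\le(1+\sqrt k)\,\mathrm{res}_j(\tilde A,b\oplus0)$. Apply Lemma 4.1, using $\|\Phi\|^2\le2(k+1)$.

If $G=0$, we may take $A_2=\rho\tilde H+\xi I$. This matrix is normal, which gives the second bound. ∎

## 5 One product per step

### 5.1 The padded algorithm

Now let $t=1$, and fix $k\ge1$ in advance. Suppose we know a set $\Lambda\supset\Sigma(H)$ that is a finite union of closed arcs of the unit circle, or of closed subintervals of $[-1,1]$. Each piece must have length at least $\eta$, where $0<\eta\le1$. The number of pieces is arbitrary.

Let $\mathcal T$ be the real trigonometric polynomials of degree at most $k$ in the unitary case. In the Hermitian case, let it be the real polynomials of degree at most $2k$. Its dimension is $m=2k+1$.

Choose nodes $z_1,\dots,z_m\in\Lambda$ whose Lagrange basis $\ell_1,\dots,\ell_m\in\mathcal T$ satisfies $|\ell_i|\le2$ on $\Lambda$. By Cramer's rule, nodes that maximize the modulus of the interpolation determinant have this property.

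For $\delta>0$ with $m\delta^2\le\frac1{16}$, put $\theta=(1-m\delta^2)^{1/2}$ and

$$H_+=H\oplus z_1I_s\oplus\cdots\oplus z_mI_s,\qquad Y_+=\begin{bmatrix}\theta Y\\ \delta I_s\\ \vdots\\ \delta I_s\end{bmatrix},$$

$$A_+=\rho H_++\xi I+Y_+[\theta^{-1}G^*,\ 0],\qquad b_+=Y_+\beta .$$

The matrix $A_+$ is block lower triangular with leading block $A$. So the leading part of the solution of $A_+x=b_+$, divided by $\theta$, solves the original system exactly.

A *weight* is a list $M=(M_1,\dots,M_m)$ of Hermitian $s\times s$ matrices with $\sum_iM_i=mI$ and $\|M-I\|\le\frac12$. Here the norm of a list is the largest norm of its members. The weight defines the inner product with matrix $I\oplus M_1\oplus\cdots\oplus M_m$. In every such inner product, $Y_+$ is orthonormal and $H_+$ is unitary or Hermitian as $H$ is.

**ALGORITHM 5.1.** Choose a tolerance $\tau$ and set $M^{(0)}=(I,\dots,I)$. For $j=0,\dots,k-1$:

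1. In the inner product of $M^{(j)}$, form $X$ by (7) for $(H_+,Y_+)$. In the Hermitian case, first subtract $\mathrm i\,a_j\operatorname{Im}(a_j^*h_j)$ from $h_j$.
2. Set $\sigma_j=(1-\|\gamma_j\|^2)^{1/2}$ in the unitary case, and $\sigma_j=\|X\|_{M^{(j)}}$ in the Hermitian case. Set $Z_{j+1}=X/\sigma_j$. Complete (2), (3) and (9) for the padded system.
3. Record the inner products of the leading parts of the vectors in (4), (5), and keep their padding parts. The defects in these relations are then known affine functions of the weight.
4. Among the weights for which all recorded defects are at most $\tau$, let $M^{(j+1)}$ be one nearest to $M^{(j)}$.

Step 3 takes $O(s)$ inner products. Step 4 is a convex problem whose size is polynomial in $k$ and $s$ and independent of $N$. No old vector of length $N$ is used.

### 5.2 Exact weights

Put $\lambda=\eta\delta$. On each piece of $\Lambda$, the inequalities of Markov and Videnskii [5, §5.1] give

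$$\max_\Lambda|f'|\le\chi\max_\Lambda|f|,\qquad \chi=8k^2/\eta,$$

for $f$ in the complex span of $\mathcal T$. The derivative is with respect to arc length. Iterate this bound and use Taylor's series. For $z\in\Lambda$, and for $w$ on the circle or line within arc length $1/\chi$ of $\Lambda$, we get

$$|f(z)-f(w)|\le7\chi\,|z-w|\,\max_\Lambda|f|. \tag{10}$$

For a $\mathbb C^s$-valued polynomial $f(z)=\sum_lz^lf^{(l)}$ of degree at most $k$, define

$$\Psi f=\sum_lH_+^lY_+f^{(l)},\qquad f_w(z)=\frac{f(z)-f(w)}{z-w}.$$

Since $\Sigma(H_+)\subset\Lambda$, we have $\Psi f=O_*(\max_\Lambda\|f\|)$. The padding parts of $\Psi f$ are $\delta f(z_i)$, so interpolation gives $\max_\Lambda\|f\|=O_*(\|\Psi f\|/\delta)$. Together with (10), these bounds imply

$$\Psi f_w=O_*(\|\Psi f\|/\lambda),\qquad w\in\Lambda. \tag{11}$$

Suppose $\sigma_0,\dots,\sigma_{j-1}$ are nonzero. Note that $\sigma_iE_{i+1}-Tv_i\in\mathcal S_i$. By induction, we can therefore assign linearly to each $x\in\mathcal S_j$ a polynomial $x(z)$ of degree at most $j$, with

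$$(E_0c)(z)=c,\qquad (Td)(z)=z\,d(z)\quad(d\in\mathcal D_j).$$

The same induction shows that $\mathcal S_j=\operatorname{Range}E_0+(T-w)\mathcal D_j$ for every $w$. Thus

$$x=E_0\,x(w)+(T-w)x_w,\qquad x_w\in\mathcal D_j, \tag{12}$$

where the polynomial of $x_w$ is the divided difference of $x(z)$.

We call a weight *exact for $j$ steps* if $\Psi$ is an isometry on $\mathcal S_j$ in its inner product. This property depends only on the weight and the coefficients.

**LEMMA 5.1.** *Let $M$ be a weight with $\|M-I\|\le\frac14$. Suppose the first $j\le k$ steps have nonzero $\sigma_i$. Suppose also that their coefficients belong to an $\alpha$-run for $(H_+,Y_+)$ in the inner product of $M$, with $\alpha\ll\eta\delta^2$. Then some weight $M'=M+O_*(\alpha/(\eta\delta^2))$ is exact for $j$ steps.*

*Proof.* Apply Theorem 3.1 to $(H_+,Y_+)$, taking adjoints in the inner product of $M$. Define

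$$M_i'=M_i+\delta^{-2}\,\mathbf Y^*\big(\ell_i(\tilde H)-\ell_i(\mathbf H)\big)\mathbf Y .$$

The corrections are Hermitian. They sum to zero because $\sum_i\ell_i=1$.

Write $\ell_i(\tilde H)-\ell_i(\mathbf H)$ using an orthonormal eigenbasis of $\tilde H$ on the left and one of $\mathbf H$ on the right. Each entry is the corresponding entry of $\tilde H-\mathbf H$ times a divided difference of $\ell_i$. By (10) and the rank bound in Theorem 3.1, the Frobenius norm is $O_*(\alpha/\eta)$. This proves the estimate for $M'$, and shows that $M'$ is a weight.

Let $f$ be in the complex span of $\mathcal T$, so that $f=\sum_if(z_i)\ell_i$. Replacing $M$ by $M'$ changes the moment $Y_+^*f(H_+)Y_+$ by

$$\delta^2\sum_if(z_i)(M_i'-M_i)=\mathbf Y^*\big(f(\tilde H)-f(\mathbf H)\big)\mathbf Y .$$

The new moment is therefore $\mathbf Y^*f(\tilde H)\mathbf Y$. This applies to $f=\bar z^{\,l'}z^l$ with $l,l'\le k$. Since $Wx=\sum_l\tilde H^l\mathbf Yx^{(l)}$, we conclude that

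$$\langle\Psi x,\Psi y\rangle_{M'}=\langle Wx,Wy\rangle=\langle x,y\rangle .\qquad∎$$

**LEMMA 5.2.** *Suppose some weight is exact for $j\le k$ steps.*

*(a) Let $H'$ be normal with $\Sigma(H')\subset\Lambda$. Let $\Phi'$ be a linear map on $\mathcal S_j$ with $H'\Phi'-\Phi'T=O_*(\zeta)$ on $\mathcal D_j$. Then, for $x\in\mathcal S_j$,*

$$\Phi'x=\sum_l(H')^l\Phi'E_0x^{(l)}+O_*(\zeta\|x\|/\lambda).$$

*(b) If $j<k$, then $\lambda=O_*(\|H_+\Psi v_j-\Psi x\|)$ for every $x\in\mathcal S_j$.*

*Proof.* (a) Let $u$ be a unit eigenvector of $H'$ with eigenvalue $w$. By (12), the component along $u$ of the difference to be estimated is $u^*(\Phi'T-H'\Phi')x_w$. Exactness and (11) give $x_w=O_*(\|x\|/\lambda)$.

Sum the squares over an orthonormal eigenbasis. The difference has norm at most $\max_w\|x_w\|$ times the Frobenius norm of $\Phi'T-H'\Phi'$ on $\mathcal D_j$. That norm is $O_*(\zeta)$.

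(b) The polynomial $f(z)=zv_j(z)-x(z)$ has

$$f_w=v_j+w(v_j)_w-x_w\in v_j+\mathcal D_j.$$

This vector has norm at least 1. The claim follows from exactness and (11). ∎

### 5.3 Stability

Put $A_\Lambda=\bigoplus_i(\rho z_i+\xi)I_s$.

**THEOREM 5.1.** *There is an absolute constant $c_1$ with the following property. Let $\kappa=\max\{1,\|A^{-1}\|,\|A_\Lambda^{-1}\|\}$ be finite. Suppose that*

$$\delta\le\frac1{4\kappa\sqrt m},\qquad \varepsilon\ll\eta^3\delta^4,\qquad \tau=c_1n^{c_1}\frac{\varepsilon}{\eta\delta}.$$

*Then:*

1. *Algorithm 5.1 completes $k$ steps without breakdown.*
2. *The computed padded basis is within $O_*(\varepsilon/(\eta\delta))$ of a basis that is exactly orthonormal for some weight.*
3. *Let $x_j$ be the leading part of the computed iterate, divided by $\theta$. There is $\tilde A=A_++O_*(\varepsilon)$ such that*
$$\|b-Ax_j\|\le2\,\mathrm{res}_j(\tilde A,b_+)+O_*(\kappa^2\varepsilon),\qquad j\le k .$$
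*Both $\|\tilde A-A\oplus A_\Lambda\|$ and $\|b_+-b\oplus0\|$ are at most $2\delta\sqrt m$.*

*Proof.* We first fix $c_1$. Suppose $j$ steps have been computed with $\sigma_i>0$, $\|Z_i\|\le2$, and coefficients of norm at most 3. Then (2), (3) and (6) hold with errors $O_*(\varepsilon)$, whatever the orthogonality of the vectors. If some weight is exact for these steps, Lemma 5.2(a) gives

$$\Phi=\Psi+O_*(\varepsilon/\lambda). \tag{13}$$

For that weight, all recorded defects are then $O_*(\varepsilon/\lambda)$. These constants do not involve $\tau$. Choose $c_1$ so that $\tau$ bounds these defects, the errors in (2), (3), and the errors in the recorded inner products. The constant in the hypothesis on $\varepsilon$ is chosen afterwards. That hypothesis implies $\tau\ll\lambda^2$.

We prove the following by induction on $j$. The first $j$ steps can be completed with the bounds just listed, $\|M^{(j)}-I\|\le j/(4k)$, and all recorded defects at $M^{(j)}$ are at most $\tau$. The case $j=0$ is trivial. Assume the statement for some $j<k$, and work in the inner product of $M^{(j)}$.

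*The basis is nearly orthonormal.* The steps taken so far form a $2\tau$-run. By Lemma 5.1 an exact weight exists, so (13) holds. Apply Lemma 5.2(a) also to the isometry $W$ of Theorem 3.1, with $H'=\mathbf H$ and $\zeta=\tau$. It shows that $W$ is within $O_*(\tau/\lambda)$ of $\Psi$ stacked above zeros. Hence

$$\Phi^*\Phi=I+O_*(\tau/\lambda).$$

*The next vector exists.* Lemma 2.2 gives $\Phi^*X=O_*(\tau/\lambda)$. By (6) and (13),

$$X=H_+\Psi v_j-\Psi x+O_*(\varepsilon/\lambda)$$

for some $x\in\mathcal S_j$. So $\lambda=O_*(\|X\|)$ by Lemma 5.2(b).

In the unitary case, Lemma 2.1(c) gives $\|X\|^2=1-\|\gamma_j\|^2+O_*(\tau)$. Since $\tau\ll\lambda^2$, in both cases

$$\sigma_j>0,\qquad \sigma_j=\|X\|+O_*(\tau/\lambda),$$

and the last term is small compared with $\|X\|$. This gives the required bound on $Z_{j+1}$. The bounds on the coefficients follow because (7) is a nearly orthogonal decomposition of $H_+V_j$.

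*The next weight exists.* Let $Z'$ be the normalized component of $X$ orthogonal to $\operatorname{Range}\Phi$. Then $X=\sigma_jZ'+O_*(\tau/\lambda)$. Use $Z'$ in place of $Z_{j+1}$ in the last step only. This gives an $O_*(\tau/\lambda)$-run of $j+1$ steps with the computed coefficients. By Lemma 5.1, some weight $M'$ is exact for $j+1$ steps and satisfies

$$\|M'-M^{(j)}\|=O_*\!\left(\frac{\tau}{\lambda\eta\delta^2}\right)=O_*\!\left(\frac{\varepsilon}{\eta^3\delta^4}\right)\le\frac1{4k}.$$

Exactness does not involve the computed vectors. So (13) now holds for the $j+1$ steps actually computed. By the choice of $c_1$, the weight $M'$ is feasible in step 4. Therefore $\|M^{(j+1)}-M^{(j)}\|\le1/(4k)$. This completes the induction and proves 1 and 2.

For 3, return to the Euclidean norm. The singular values of $\Psi$ on $\mathcal S_k$ lie in $[\sqrt{2/3},\sqrt2]$. By (13), the condition number of $\Phi$ is at most $1.8$.

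On $\mathcal D$ we have $A_+\Phi=\Phi\hat A+O_*(\varepsilon)$. So some $\tilde A=A_++O_*(\varepsilon)$ satisfies $\tilde A\Phi=\Phi\hat A$ there. It follows that

$$\|\Phi\|\,\mu_j\le1.8\,\mathrm{res}_j(\tilde A,b_+).$$

The off-diagonal block of $A_+$ has norm at most $\delta\sqrt m/\theta$, and $\theta\ge\sqrt{15}/4$. This gives the stated distance for $\tilde A$, and hence $\|\tilde A^{-1}\|\le2\kappa$. The distance for $b_+$ is immediate. Apply Lemma 4.1 to the padded system, take leading parts, and divide by $\theta$. ∎

### 5.4 Convergence bounds

Theorems 4.1 and 5.1 both bound the computed residual by $\mathrm{res}_j(\tilde A,\tilde b)$, where

$$\|\tilde A-A\oplus A'\|\le\nu,\qquad \|\tilde b-b\oplus0\|\le\nu,\qquad \|\tilde b\|=1,$$

and $A'$ is normal. In Theorem 4.1, $\Sigma(A')=\Sigma(A_0)$ and $\nu=O_*(\varepsilon)$. In Theorem 5.1, $\Sigma(A')\subset\rho\Lambda+\xi$, and the smallest admissible $\delta$ gives $\nu=O_*(\varepsilon^{1/4}\eta^{-3/4})$. Contour arguments as in [6, 19] turn this into bounds for the original problem.

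**COROLLARY 5.1.** *Let $\mathcal C$ be a finite union of disjoint, mutually exterior Jordan curves enclosing $\Sigma(A')$. Let it have total length $|\mathcal C|$ and lie in $|z|\le R_0$. Suppose the resolvents of $A$ and $A'$ have norm at most $1/\omega$ on $\mathcal C$, and that $2\nu\le\min\{\omega,1/\kappa\}$.*

*(a) If $\mathcal C$ encloses $\Sigma(A)$, then*

$$\mathrm{res}_j(\tilde A,\tilde b)\le\min_{f\in\mathcal P_j^o}\Big(\|f(A)b\|+\nu\,\frac{|\mathcal C|(1+\omega)}{\pi\omega^2}\max_{\mathcal C}|f|\Big).$$

*(b) If $A$ has $d\le j$ eigenvalues outside $\mathcal C$, counted with multiplicity, then*

$$\mathrm{res}_j(\tilde A,\tilde b)\le\frac{|\mathcal C|}{\pi\omega}\,(1+2\kappa R_0)^d\min_{f\in\mathcal P_{j-d}^o}\max_{\mathcal C}|f| .$$

*Proof.* Along the segment from $A\oplus A'$ to $\tilde A$, the resolvent has norm at most $2/\omega$ on $\mathcal C$. So the number of eigenvalues outside $\mathcal C$ does not change.

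For (a), subtract the Cauchy integrals for $f(\tilde A)\tilde b$ and $f(A)b\oplus0$, and use the resolvent identity.

For (b), the outside eigenvalues $\tilde\lambda_1,\dots,\tilde\lambda_d$ of $\tilde A$ have modulus at least $1/(2\kappa)$. Consider the polynomial $f(z)\prod_i(1-z/\tilde\lambda_i)$. Evaluated at $\tilde A$, it annihilates their invariant subspace, so it equals its Cauchy integral over $\mathcal C$. Estimating this integral gives the bound. ∎

Part (b) shows that isolated eigenvalues created by the modification are paid for only once, as in exact arithmetic.

## 6 Conclusion

We have shown that short recursions for low rank modifications of shifted unitary and shifted Hermitian matrices can be organized to have provable convergence under rounding. Local orthogonality makes the double recursion exact for a nearby direct sum of copies of $H$. With $s$ products per step, a QR factorization keeps that orthogonality. With one product per step, it is kept by adjusting the weights of $s(2k+1)$ extra coordinates.

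The results concern the implementations given here. We make no stability claim for the original algorithms of [1, 2, 4, 12]. The solver theorems treat the small computations as exact. We have not optimized the polynomial factors or tested the algorithms numerically.

Two questions remain for the algorithm with one product per step. The first is whether the enclosure $\Lambda$ can be found during the iteration. The second is whether step 4 can be replaced by an explicit update of the weights.
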